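# SECOND-ORDER MINIMAX ESTIMATION OF DISTRIBUTION FUNCTIONS OF NONSTANDARD MIXTURES WITH A BOUNDED MEAN

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Exposure and audit data often have a mass point at zero and are otherwise positive. We study the worst-case mean integrated square error for estimating their distribution function when the mean has a known bound $\mu$. For the empirical distribution function this error is $\mu/n$. The smoothed estimators of Polansky (2005) reduce it by at most $O(n^{-2}\log^2 n)$, whatever the bandwidth, and linear estimators by at most $O(n^{-4/3})$. We show that the largest possible reduction has the larger order $n^{-5/4}$. If the coefficient of variation of the nonzero part has any fixed bound of at least 1.22, the minimax error is
$$\mu n^{-1}-\pi^{1/2}(4a/3)^{3/4}\mu n^{-5/4}+o(n^{-5/4}),$$
where $-a$ is the first zero of the Airy function. This holds whether or not the nonzero part is required to be smooth. The hardest distributions are then asymptotically mixtures of a mass point and a folded $t$ distribution with three degrees of freedom. Without a bound on the coefficient of variation the order is the same, but the constant is strictly smaller.

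*Keywords:* Airy function; Auditing; Empirical distribution function; Least favorable distribution; Mean integrated square error; Minimax lower bound

## 1. INTRODUCTION

Many variables are exactly zero for most units and are spread over a wide range for the rest. Overstatement errors in accounts are the standard example; see Panel on Nonstandard Mixtures of Distributions (1989). Exposure to a toxin is another. In such problems one may be able to bound the average amount without knowing whether it comes from many small values or a few large ones. It is then natural to ask what accuracy can be guaranteed for an estimate of the distribution function $F$.

Polansky (2005) proposed keeping the empirical mass at zero and applying a kernel estimate to the other observations. If the continuous part has a finite mean and a density with a square integrable derivative, this lowers the mean integrated square error of the empirical distribution function by an amount of order $n^{-4/3}$. That result concerns a fixed $F$. It does not say how much can be guaranteed over a class of mixtures, or whether smoothing is the best way to obtain a guarantee.

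The first-order minimax property of the empirical distribution function goes back to Dvoretzky, Kiefer and Wolfowitz (1956). For arbitrary distributions on $[0,1]$, Phadia (1973) found the exact minimax error $\{2(1+n^{1/2})\}^{-2}$, whose second term has order $n^{-3/2}$. Golubev and Levit (1996) found the best second-order improvement over Sobolev classes, which has order $n^{-4/3}$ at the smoothness above. Boundary kernels for distribution functions are studied by Tenreiro (2015), and density estimation in the presence of mass points by Saha and Ramdas (2025).

Our method is closest to the work of Levit (1980, 1985), Bickel (1981) and Johnstone and MacGibbon (1992). They relate second-order minimax risks in constrained parametric models to principal eigenvalues of differential operators, and we borrow that idea. The difference here is that no distribution maximizes the first-order risk. The hardest distributions spread out as $n$ grows, so their scale and shape must be found, and the risk must be controlled over a nonparametric class that includes very rare, very large values. We know of no earlier determination of the second term in this setting.

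Section 2 presents the estimators and the results. Section 3 describes the two examples behind the lower bounds, and Section 4 discusses the limits of the results. All proofs are in the Appendix.

## 2. ESTIMATORS

Let $X_1,\dots,X_n$ be independent copies of $X\sim F$, where
$$F(x)=\alpha 1(x\ge0)+(1-\alpha)F_2(x)$$
and $F_2$ is the distribution function of a positive random variable $Y$. The error of an estimator $\hat F$ is
$$\mathrm{MISE}(\hat F,F)=\int_{-\infty}^{\infty} E\{\hat F(x)-F(x)\}^2dx.$$

Let $\mathcal F(\mu,v)$ consist of all such $F$ with $EX\le\mu$ and, if $\alpha<1$, with $EY^2\le v(EY)^2$. The second condition bounds the coefficient of variation of $Y$ by $(v-1)^{1/2}$. It is omitted when $v=\infty$. Let $\mathcal S(\mu,v,L)$ be the subclass in which $F_2$ has an infinitely differentiable, compactly supported density with $\int(F_2'')^2\le L$.

Throughout, $\mu>0$, $L>0$ and $v\in[\pi^2/4,\infty]$ are fixed, and $\mathcal C$ is any class such that
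$$\mathcal S(\mu,v,L)\subset\mathcal C\subset\mathcal F(\mu,v).$$
For example, $\mathcal C$ may consist of the members of $\mathcal F(\mu,v)$ that satisfy the assumptions of Polansky (2005). Write
$$R_n(\mathcal C)=\inf_{\hat F}\sup_{F\in\mathcal C}\mathrm{MISE}(\hat F,F).$$

Put $S=1-F$ on $(0,\infty)$, and let $S_n$ be its empirical version. The error of the empirical distribution function is
$$n^{-1}\Big(EX-\int_0^\infty S^2\Big),\tag{1}$$
which has supremum $\mu/n$ over $\mathcal C$.

Let $N$ be the number of positive observations. Polansky's estimator replaces $\alpha$ by $1-N/n$ and $F_2$ by
$$\hat F_2(x;h)=N^{-1}\sum_{X_i>0}\Phi\{(x-X_i)/h\},$$
where $\Phi$ is the standard normal distribution function. His boundary corrected version conditions $\hat F_2$ on $(0,\infty)$.

*Theorem 1.* (a) For either of these two estimators, with $h$ chosen from the data in any way,
$$\sup_{F\in\mathcal C}\mathrm{MISE}(\hat F,F)\ge\mu n^{-1}-O(n^{-2}\log^2n).$$
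(b) For any estimator of the form $\hat F(x)=n^{-1}\sum_iK_n(x,X_i)$ with $K_n$ nonrandom,
$$\sup_{F\in\mathcal C}\mathrm{MISE}(\hat F,F)\ge\mu n^{-1}-O(n^{-4/3}).$$

Part (b) covers boundary kernels and higher order kernels with nonrandom bandwidths. To do better, note from Equation (1) that the error is near its maximum only if $EX$ is near $\mu$. In that case the bound on the mean is informative, and it pays to adjust $S_n$ according to the distance of the sample mean from $\mu$.

Let $\mathrm{Ai}$ be the Airy function, which satisfies $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$, and let $-a=-2.3381\ldots$ be its largest zero. Define
$$\sigma=\frac{3\pi}{4a},\qquad b=\Big(\frac{\sigma^3n}{\pi}\Big)^{1/4},\qquad \gamma=\frac{\pi n^{1/4}}{b}=\pi^{1/2}\Big(\frac{4a}{3}\Big)^{3/4}=4.158\ldots.$$
For a tolerance $\eta\in(0,1)$, let $g(t,k)$ be the smooth bounded modification of
$$2k\,\frac{\partial}{\partial t}\log\mathrm{Ai}\Big(\frac{t}{\sigma k^{2/3}}-a\Big)$$
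constructed in Lemma 1 of the Appendix. Choose units so that $\mu=1$, and let $0<\epsilon\le1$. The proposed estimator $\tilde F_{\eta,\epsilon}$ is computed as follows.

Step 1. With $\ell(x)=(4/\pi)\,x\arctan(x/b)$, calculate
$$\hat t=b(1-\bar X),\qquad \hat k=n^{-1}\sum_{i=1}^n\ell(X_i).$$

Step 2. For $x>0$ calculate $\tilde S=S_n-\epsilon(H_1+H_2)$, where
$$H_1(x)=\frac bn\,\frac{g(\hat t,\hat k)}{1+(x/b)^2},\qquad H_2(x)=-\frac{b^{1/4}}{n}\arctan(\hat t)\,1(x\le b^2).$$

Step 3. Take $1-\tilde F_{\eta,\epsilon}$ to be the $L^2(0,\infty)$ projection of $\tilde S$ on the closed convex set $\mathcal K$ of survival functions with integral at most 1. Put $\tilde F_{\eta,\epsilon}(x)=0$ for $x<0$.

The result is always a distribution function. The main correction is $H_1$. The term $H_2$ and the projection protect against distributions for which $\hat t$ is unreliable.

*Theorem 2.* If $\pi^2/4\le v<\infty$, then
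$$R_n(\mathcal C)=\mu n^{-1}-\gamma\mu n^{-5/4}+o(n^{-5/4}).\tag{2}$$
The maximum error of $\tilde F_{\eta,1}$ over $\mathcal F(\mu,v)$ is at most $\mu n^{-1}-(1-\eta/\pi)\gamma\mu n^{-5/4}+o(n^{-5/4})$.

Neither $\gamma$ nor the estimator depends on $v$ or $L$. Letting $\eta$ decrease to zero slowly enough gives an estimator that attains (2).

To describe the hardest distributions, define
$$s(y)=\int_y^\infty\frac{2\,dz}{(1+z^2)^2}=\frac\pi2-\arctan y-\frac{y}{1+y^2}.$$

*Theorem 3.* Let $\pi^2/4\le v<\infty$, and consider any sequence of priors on $\mathcal F(\mu,v)$ whose Bayes risks have the expansion in (2). Then
$$\int_0^\infty\{bS(\mu by)-s(y)\}^2dy\to0$$
in prior probability.

Finally, the bound on the coefficient of variation is not needed for the order of the second term, but it is needed for the constant.

*Theorem 4.* If $v=\infty$, there are constants $0<\gamma_1\le\gamma_2<\gamma$ such that, for all large $n$,
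$$\mu n^{-1}-\gamma_2\mu n^{-5/4}\le R_n(\mathcal C)\le\mu n^{-1}-\gamma_1\mu n^{-5/4}.$$
The upper bound is achieved by $\tilde F_{\eta,\epsilon}$ with a sufficiently small fixed $\epsilon$.

## 3. EXAMPLES

### 3.1 The Hardest Mixture

Let $\mu=1$, and let $F^*$ have survival function $s(x/b)/b$ for $x\geq0$. A nonzero value occurs with probability $\pi/(2b)\approx2.08\,n^{-1/4}$. It is distributed as $b|T|/\sqrt3$, where $T$ has a $t$ distribution with three degrees of freedom. Here $EX=1$ and $EY^2/(EY)^2=\pi^2/4$, which explains the condition on $v$.

Theorem 3 says that least favorable priors concentrate near $F^*$. Thus a nonstandard mixture emerges as the hardest case, even though $\mathcal F(\mu,v)$ requires neither a mass point nor a continuous part.

At $F^*$ the empirical distribution function has error $n^{-1}-(\gamma/4)n^{-5/4}$. The other three quarters of the second term in (2) are therefore an actual improvement at $F^*$.

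The lower bound uses mixtures near $F^*$ whose continuous part consists of many narrow smooth peaks. If the mass is divided equally among $r$ peaks of width $w$, then $\int(F_2'')^2$ has order $r^{-1}w^{-3}$. This can be small even when $w$ is small, which is why $L$ does not appear in (2).

### 3.2 A Few Very Large Errors

Under the prior used for Theorem 2, the mean falls short of its bound by an amount of order $n^{-1/4}$. Suppose that, with probability one half, this remainder is spent on errors of size about $n^{3/4}$. The expected number of such errors in the sample is bounded, so their presence cannot be decided reliably. They add an amount of order $n^{-5/4}$ to the error of every estimator.

These errors also reveal something about the remainder, which helps in estimating the rest of $F$. Section A.5 shows that the first effect is the larger one. This gives $\gamma_2<\gamma$ in Theorem 4. The coefficient of variation in this example is unbounded, so Theorem 2 does not apply to it.

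## 4. DISCUSSION

For nonnegative mixtures with a bounded mean, the best uniform improvement on the error $\mu/n$ has order $n^{-5/4}$. It comes from a nonlinear use of the bound on the mean, and no choice of bandwidth in Polansky's estimators achieves it.

These are worst-case results. They are consistent with the gain from smoothing at a fixed smooth $F$, and we do not claim that the proposed estimator is better at every $F$. The estimator requires $\mu$ to be known. The expansion is also not a small sample approximation, since $\gamma n^{-1/4}$ is below one only for $n\ge300$.

We have not found the exact constant for $v=\infty$ or for $v<\pi^2/4$. It would also be of interest to bound the roughness of $F_2$ relative to its own scale. This would exclude the peaks in Section 3.1, and smoothing might then contribute to the minimax error.

## APPENDIX

A change of scale reduces all statements to $\mu=1$, with a different $L$. Norms and inner products are those of $L^2(0,\infty)$. We put $p=1-\alpha$ and take $n$ large. The letters $K$ and $c$ denote positive constants, not depending on $n$, that may change between appearances.

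### A.1 Proof of Theorem 1

Let $F_2$ be a translate of a fixed smooth distribution, supported on $[x_0,x_0+w]$ with $x_0+w=1/p$. For a large fixed $w$ and all small $p$, the mixture belongs to $\mathcal S(1,v,L)$.

(a) Put $q=N/n$. For both estimators $\hat S=1-\hat F$ satisfies
$$q\,\Phi\{(x_0-x)/h\}\le\hat S(x)\le q,\qquad x\ge0.$$
Let $c_j=\int_0^\infty\Phi(-y)^jdy$. Integrating over $(0,x_0)$, where $S=p$, and over $(x_0+w,\infty)$, where $S=0$, gives
$$\|\hat S-S\|^2\ge x_0(q-p)^2-2c_1|q-p|qh+q^2(c_2h-w/4).$$
Take $p=K n^{-1}\log n$. For $K$ large, Chernoff's bound shows that $c_2q\ge2c_1|q-p|$ except with probability at most $n^{-3}$. When this inequality holds, the terms in $h$ have a nonnegative sum. Hence the error is at least
$$x_0\{p(1-p)n^{-1}-n^{-3}\}-wE(q^2)/4=n^{-1}-O(n^{-2}\log^2n).$$

(b) Take $p=n^{-1/3}$. We may assume that the errors at this mixture and at the point mass at zero are both at most $1/n$. Put $d_0=1-K_n(\cdot,0)$ and $d=K_n(\cdot,0)-EK_n(\cdot,Y)$. The error at the point mass is at least $\|d_0\|^2$. The error at the mixture is at least
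$$\|d_0+p\{d-(1-F_2)\}\|^2+n^{-1}p(1-p)\|d\|^2.$$
Therefore $p\|d-(1-F_2)\|\le2n^{-1/2}$. Since $\|1-F_2\|^2\ge x_0$, the last term in the display is at least
$$n^{-1}(1-p)\{(px_0)^{1/2}-2(np)^{-1/2}\}^2=n^{-1}-O(n^{-4/3}).\qquad\square$$

### A.2 Three Lemmas

We measure performance by
$$\rho(\hat F,F)=nb\{n^{-1}-\mathrm{MISE}(\hat F,F)\}.$$
Equation (2) states that $\sup_{\hat F}\inf_{F\in\mathcal C}\rho\to\pi$. For $F\in\mathcal F(1,\infty)$ define
$$m=EX,\quad t=b(1-m),\quad k=E\ell(X)\in[0,2],\quad u(y)=bS(by),\quad A=\|u\|^2.$$
By (1), the empirical distribution function has $\rho=t+A$. Put $\beta=\pi b^4/(4n)=\sigma^3/4$. Subscripts on $g$ denote partial derivatives.

*Lemma 1.* For each $\eta>0$ there is a smooth function $g$ on $\mathbb R^2$, bounded together with its first and second derivatives, such that
$$t-\beta(2kg_t+g^2)\ge\tfrac{3\pi}4k^{2/3}-\eta,\qquad t\ge0,\ 0\le k\le2.$$

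*Proof.* Fix a small $\delta>0$. For $t>-\delta$ and $k>0$ put
$$\psi(t)=\mathrm{Ai}\{(t+\delta)/(\sigma k^{2/3})-a\},\qquad g^0=2k\psi'/\psi.$$
The Airy equation and $a\sigma=3\pi/4$ give
$$t-\beta\{2kg^0_t+(g^0)^2\}=t-\sigma^3k^2\psi''/\psi=\tfrac{3\pi}4k^{2/3}-\delta.\tag{3}$$
As $x\to\infty$ we have $\mathrm{Ai}'(x)/\mathrm{Ai}(x)=-x^{1/2}+O(x^{-1})$ (Olver et al., 2010, Section 9.7). Hence $(\mathrm{Ai}'/\mathrm{Ai})'=x-(\mathrm{Ai}'/\mathrm{Ai})^2\to0$. We may therefore choose $T$ so that $2\beta k|g^0_t|\le\delta$ for $t\ge T$ and $\delta/2\le k\le3$.

Let $\tau$ be smooth, with $\tau(t)=t$ on $[0,T]$, $\tau\ge-\delta/2$, $0\le\tau'\le1$, and $\tau'$ compactly supported. Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $[\delta,2]$ and supported in $(\delta/2,3)$. Define
$$g(t,k)=\chi(k)\,g^0\{\tau(t),k\}.$$
This function has the required boundedness properties. For $t\ge0$ we have $\tau(t)\le t$ and $\chi^2\le\chi$, so (3) yields
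$$t-\beta(2kg_t+g^2)\ge\chi(k)\big(\tfrac{3\pi}4k^{2/3}-2\delta\big)\ge\tfrac{3\pi}4(k^{2/3}-\delta^{2/3})-2\delta.$$
Taking $\delta$ small completes the proof. $\square$

*Lemma 2.* Let $J=A+\frac{3\pi}4k^{2/3}+2\pi(1-m)$. Then $J\ge\pi$. Along any sequence of distributions with $J\to\pi$, we have $\|u-s\|\to0$.

*Proof.* Integration by parts gives $\int s=1$ and $\|s\|^2=\pi/4$. Also
$$\ell'(x)=2-(4/\pi)s(x/b)\in[0,2].$$
Since $k=\int\ell'S$, it follows that $\langle u,s\rangle=(\pi/4)(2m-k)$. Therefore
$$A=\|u-(2m-k)s\|^2+(\pi/4)(2m-k)^2.$$
With $z=k^{1/3}$, expansion now gives
$$J-\pi=\|u-(2m-k)s\|^2+\tfrac\pi4z^2(z-1)^2(z^2+2z+3)+\pi(1-m)(1-m+k).$$
All three terms are nonnegative. If $J\to\pi$, then $m\to1$ and every limit point of $k$ is 0 or 1. Along a subsequence with $k\to0$ we would have $u\to2s$ in $L^2$. This contradicts Fatou's lemma, because $\int u=m\le1$. Hence $k\to1$ and $u\to s$. $\square$

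Now put
$$\xi_i=bX_i/n,\qquad Z=\sum_i(\xi_i-E\xi_i)=t-\hat t,\qquad D=E|Z|,\qquad M=E\max_i\xi_i.$$
We need three bounds:
$$M\le2D+b/n,\qquad E|\hat k-k|\le4D/b,\qquad E\{X_1\min(1,\xi_1)\}\le4M.\tag{4}$$

Let $\varepsilon_i$ be independent random signs and let $X_i'$ be an independent copy of the sample. The first bound follows from
$$E\max_i|\xi_i-E\xi_i|\le E\Big|\sum_i\varepsilon_i(\xi_i-E\xi_i)\Big|\le2D.$$
For the second, $E|\sum_i\varepsilon_ia_i|$ is nondecreasing in each $|a_i|$, so
$$nE|\hat k-k|\le E\Big|\sum_i\varepsilon_i\{\ell(X_i)-\ell(X_i')\}\Big|\le2E\Big|\sum_i(X_i-X_i')\Big|\le4nD/b.$$
For the third, Markov's inequality gives $P(\max_i\xi_i\le2M)\ge1/2$. Considering samples in which exactly one $\xi_i$ exceeds $2M$ gives $M\ge(b/2)E\{X_11(\xi_1>2M)\}$. Thus $E\{X_1\min(1,\xi_1)\}\le2M+2M/b\le 4M$.

*Lemma 3.* Let $G_1=nb\,E\{2\langle S_n-S,H_1\rangle-\|H_1\|^2\}$. There is a constant $K_1$, depending only on $\eta$, such that for all $F\in\mathcal F(1,\infty)$,
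$$|G_1|\le K_1,\qquad t+A+G_1\ge\min(J,4)-\eta-K_1(D+b^{-1}).$$

*Proof.* Write $\hat g=g(\hat t,\hat k)$, and let $\hat g'$ be its value when $X_1$ is replaced by $X_1'$. By symmetry in the observations,
$$G_1=b^3E\big[(\hat g-\hat g')\{\arctan(X_1/b)-\arctan(X_1'/b)\}\big]-\beta E\hat g^2.\tag{5}$$
Let $\hat t_0$ and $\hat k_0$ be the statistics computed with $X_1$ replaced by zero. They are independent of $(X_1,X_1')$. Integrating the derivative of $x\mapsto g\{\hat t_0-bx/n,\ \hat k_0+\ell(x)/n\}$ from $X_1'$ to $X_1$ gives
$$\hat g-\hat g'=-(b/n)(X_1-X_1')\{g_t(t,k)+R\},$$
where $|R|\le K$ and
$$|R|\le K\big[\,|\hat t_0-t|+|\hat k_0-k|+\min\{1,b\max(X_1,X_1')/n\}+b^{-1}\big].$$

Let $W=(X_1-X_1')\{\arctan(X_1/b)-\arctan(X_1'/b)\}$. Then $0\le W\le(\pi/2)\max(X_1,X_1')$ and
$$EW=\pi k/2-2mE\arctan(X/b)=\pi k/2+O(b^{-1}).$$
Independence and (4) give $E(W|R|)\le K(D+b^{-1})$. They also give $|E\hat g^2-g^2(t,k)|\le KD$. Substitution in (5) shows that $|G_1|\le K$ and
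$$|G_1+\beta\{2kg_t(t,k)+g^2(t,k)\}|\le K(D+b^{-1}).$$

If $t\ge K+4$, then $t+A+G_1\ge4$. Otherwise $2\pi(1-m)=2\pi t/b=O(b^{-1})$, and the result follows from Lemma 1. $\square$

### A.3 The Upper Bounds and Theorem 3

Define
$$G_2=2nb\,E\langle S_n-S,H_2\rangle,\qquad \Pi=nb\,E\,\mathrm{dist}^2(\tilde S,\mathcal K).$$
Since $S\in\mathcal K$, projection reduces the squared distance to $S$ by at least $\mathrm{dist}^2(\tilde S,\mathcal K)$. Moreover $nb\|H_1\|^2\le K$, $nb\|H_2\|^2\le Kb^{-1/2}$ and $\epsilon^2\le\epsilon$. Thus, uniformly over $\mathcal F(1,\infty)$,
$$\rho(\tilde F_{\eta,\epsilon},F)\ge t+A+\epsilon(G_1+G_2)+\Pi-o(1).\tag{6}$$
With $\hat t'$ defined in the same way as $\hat g'$, the argument for (5) gives
$$G_2=b^{5/4}E\big[(\arctan\hat t'-\arctan\hat t)\{\min(X_1,b^2)-\min(X_1',b^2)\}\big].\tag{7}$$
The integrand is nonnegative, so $G_2\ge0$.

To bound $\Pi$, note that $b\int|H_1+H_2|\le\delta_n$ for a nonrandom sequence $\delta_n\to0$. On $(0,\max_iX_i)$ the integral of $\tilde S$ is at least $\bar X-\delta_n/b$, while that of any member of $\mathcal K$ is at most 1. By the Cauchy–Schwarz inequality,
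$$nb\,\mathrm{dist}^2(\tilde S,\mathcal K)\ge\frac{(Z-t-\delta_n)_+^2}{\max_i\xi_i}\ge\frac{(Z-t-\delta_n)_+}2-\frac{\max_i\xi_i}{16},$$
where $0/0=0$. Using $EZ_+=D/2$ and (4), we obtain, uniformly,
$$\Pi\ge D/8-t/2-o(1).\tag{8}$$

*The case $v=\infty$.* Take $\epsilon=\min\{1/2,1/(8K_1)\}$. Equations (6) and (8) and Lemmas 2 and 3 give
$$\rho\ge\epsilon(t+A+G_1)+D/8-o(1)\ge\epsilon(\pi-\eta)-o(1).$$
This proves the upper bound in Theorem 4.

*The case $v<\infty$.* We claim that
$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal F(1,v)}\{\rho(\tilde F_{\eta,1},F)-\min(J,4)\}\ge-\eta.\tag{9}$$
It suffices to consider sequences of distributions along which $t$ and $pb^2$ converge in $[0,\infty]$. If $t\to\infty$, then $\rho\to\infty$ by (6). Suppose that $t$ is bounded, so that $m\to1$. The moment condition gives $EX^2\le v/p$, and hence
$$D^2\le b^2EX^2/n\le K/(pb^2).\tag{10}$$

(i) If $pb^2\to\infty$, then $D\to0$, and the claim follows from (6) and Lemma 3.

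(ii) Suppose that $pb^2\to0$, so that $np=o(b^2)$. Hölder's inequality with the second and fourth binomial moments gives $E|N-np|\ge c\min\{np,(np)^{1/2}\}$. Conditioning on $N$ then yields
$$D\ge bm\,E|N-np|/(np)\ge cb\min\{1,(np)^{-1/2}\}\to\infty.$$
Since $|G_1|\le K_1$, Equations (6) and (8) give $\rho\to\infty$.

(iii) Suppose that $pb^2$ has a finite positive limit. By (10) there is a constant $K_0$ with $P(|\hat t_0|\le K_0)\ge1/2$. Restrict the expectation in (7) to the event
$$|\hat t_0|\le K_0,\qquad X_1'=0,\qquad (2p)^{-1}<X_1\le n/b.$$
On this event the first factor is at least $cbX_1/n$ and the second is at least $cb^2$. Also
$$E[X1\{(2p)^{-1}<X\le n/b\}]\ge m-\tfrac12-(b/n)EX^2\to\tfrac12.$$
Therefore $G_2\ge cb^{17/4}/n\to\infty$, and again $\rho\to\infty$.

This proves (9). Since $J\ge\pi$, the upper bound in Theorem 2 follows.

For priors as in Theorem 3, the prior mean of $\rho(\tilde F_{\eta,1},F)$ is at most $\pi+o(1)$. By (9), the prior mean of $\min(J,4)$ is at most $\pi+\eta+o(1)$ for every $\eta$. Hence $J\to\pi$ in prior probability, and Lemma 2 proves Theorem 3. $\square$

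### A.4 The Lower Bound in Theorem 2

*The model.* Let $Y^*$ have density $(4/\pi)(1+y^2)^{-2}$ on $(0,\infty)$. Its first two moments are $2/\pi$ and 1. Divide $(0,\infty)$ into $r$ intervals of equal probability, and let $y_1<\dots<y_r$ be the conditional means of $Y^*$ on them. For $\theta\in(0,\infty)^r$ define
$$T_\theta(y)=\sum_j\theta_jy_j1(y<y_j),\qquad B(\theta)=\|T_\theta\|^2,\qquad A(\theta)=\sum_{i,j}\theta_i\theta_j\min(y_i,y_j).$$
Let $\theta^0_j=\pi/(2r)$, so that $\sum_j\theta_j^0y_j=1$.

As $r\to\infty$ the discretized variable converges to $Y^*$ in mean square. Both $A(\theta^0)$ and $B(\theta^0)$ are multiples of expectations over two independent copies of that variable, with integrands $\min(y,z)$ and $yz\min(y,z)\le(yz)^{3/2}$. By uniform integrability,
$$A(\theta^0)\to\|s\|^2=\frac\pi4,\qquad B(\theta^0)\to\int_0^\infty\frac{dy}{(1+y^2)^2}=\frac\pi4.\tag{11}$$

Fix a large $r$ and put $w=r^{-1/4}$. Let $\omega$ be a smooth density supported in $(-1,0)$. By the peak at $x_0$ we mean the density $w^{-1}\omega\{(x-x_0)/w\}$. Let $F_\theta$ give probability $\theta_j/b$ to the peak at $by_j$, and the remaining probability to zero. In the rest of the Appendix put
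$$t=b\Big(1-\sum_j\theta_jy_j\Big).$$

For $\theta$ in a small closed neighborhood $U$ of $\theta^0$, with $t\ge0$ and $n$ large, we have $F_\theta\in\mathcal S(1,v,L)$. Indeed, the mean is at most $1-t/b$. The peaks are disjoint, so $\int(F_2'')^2\le2r^{-1}w^{-3}\int(\omega')^2<L$. Finally, Jensen's inequality shows that the discretized variable has moment ratio strictly below $\pi^2/4$, and this persists for small $U$ and large $n$.

*The prior.* Let $\psi$ be smooth and compactly supported in $(0,\infty)$, with $\int\psi^2=1$. Give $t$ the density $\psi^2$. Independently, give $(\theta_1,\dots,\theta_{r-1})$ a density $\varphi^2$, where $\varphi$ is fixed and smooth, with support so small that $\theta\in U$ for large $n$. The resulting density $\Lambda$ of $\theta$ is proportional to $\psi^2\varphi^2$. Expectations below include this prior.

*The information bound.* We use a directional form of the van Trees inequality; see Gill and Levit (1995). Fix $x\in(0,by_r)$. Let $u_j$ be the probability that the $j$th peak gives to $(x,\infty)$, so that $S=S(x)=\sum_j\theta_ju_j/b$. Consider the vector field
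$$V=\sum_j\theta_j(u_j-S)\frac{\partial}{\partial\theta_j}.$$
The score of one observation along $V$ is $u_j-S$ on the $j$th peak and $-S$ at zero. Its variance is
$$e_x=\sum_j\theta_ju_j^2/b-S^2=VS.$$

If $f$ is the likelihood of the sample, integration by parts gives, for any estimator $\hat S$ with finite Bayes risk,
$$E\big[(\hat S-S)\{V\log f+\mathrm{div}(\Lambda V)/\Lambda\}\big]=E(VS).$$
The two terms in braces are orthogonal. Put $I_x=E\{\mathrm{div}(\Lambda V)/\Lambda\}^2$. The inequality $y^2\ge2yz/n-z^2/n^2$ now gives
$$E(\hat S-S)^2\ge\frac{2E(VS)}{n}-\frac{E(V\log f)^2+I_x}{n^2}.\tag{12}$$
In the present model the right side equals $n^{-1}Ee_x-n^{-2}I_x$.

Since $u_j=1$ for $x<by_j-w$ and $u_j=0$ for $x\geq by_j$,
$$\int_0^{by_r}e_x\,dx\ge1-b^{-1}\Big\{t+w\sum_j\theta_j+A(\theta)\Big\}.$$
Next,
$$\mathrm{div}(\Lambda V)/\Lambda=2(\psi'/\psi)\,Vt+2V\varphi/\varphi+\mathrm{div}\,V.$$
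The last two terms have bounded second moments, and $|Vt|\le bT_\theta(x/b)+O(1)$, uniformly in $x$. Therefore
$$\int_0^{by_r}I_x\,dx\le4b^3\sup_UB(\theta)\int(\psi')^2+O(b^2).$$
Integrating (12) and using $b^4/n=\sigma^3/\pi$, we find that, uniformly over estimators,
$$E\rho\le\int t\psi^2+\sup_U\Big\{w\sum_j\theta_j+A(\theta)\Big\}+\frac{4\sigma^3}\pi\sup_UB(\theta)\int(\psi')^2+o(1).$$
Let $n\to\infty$, then shrink $U$ to $\theta^0$, and then let $r\to\infty$. By (11),
$$\limsup_n\ \sup_{\hat F}\inf_{F\in\mathcal C}\rho\le\frac\pi4+\int\{t\psi^2+\sigma^3(\psi')^2\}.\tag{13}$$

Let $\psi_0$ be $\mathrm{Ai}(t/\sigma-a)$, normalized in $L^2(0,\infty)$. It vanishes at zero, decreases rapidly, and satisfies $-\sigma^3\psi_0''+t\psi_0=a\sigma\psi_0$. For $\psi_0$ the integral in (13) therefore equals $a\sigma=3\pi/4$. We can choose admissible functions $\psi$ with
$$\int\{(\psi'-\psi_0')^2+(1+t^3)(\psi-\psi_0)^2\}\to0.\tag{14}$$
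Hence the left side of (13) is at most $\pi$. This completes the proof of Theorem 2. $\square$

### A.5 The Lower Bound in Theorem 4

Keep the prior of Section A.4. Fix $\kappa>0$, and let $\zeta$ be an independent Bernoulli variable with mean $1/2$. Put $q=\zeta t/(\kappa n)$. Mix $F_\theta$, with weight $1-q$, and the peak at $\kappa n/b$, with weight $q$. The added mean is at most $t/b$, so the mixture belongs to $\mathcal S(1,\infty,L)$ for large $n$.

For $x<by_r$, apply (12) conditionally on $\zeta$, with the same field $V$ and the same $e_x$ as before. Since $q=O(n^{-1})$ and $Vq=O(b/n)$, the new survival function satisfies $VS=e_x+O(b/n)$. This changes the bound on $E\rho$ by $O(b^3/n)=o(1)$. The information along $V$ becomes
$$n(1-q)e_x+\frac{\zeta(Vt)^2}{\kappa t(1-q)}.$$
After the limits leading to (13), its second term adds at most $\sigma^3(8\kappa)^{-1}\int t^{-1}\psi^2$ to the bound.

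For $by_r<x<\kappa n/b-w$ we have $S(x)=q$. Given $\theta$, the law of the sample under $\zeta=1$ is at least $(1-t/\kappa)_+$ times its law under $\zeta=0$. The conditional Bayes risk for $S(x)$ is therefore at least
$$\tfrac14(1-t/\kappa)\{t/(\kappa n)\}^2.$$
Integrating over this range of $x$ subtracts $(4\kappa)^{-1}\int t^2(1-t/\kappa)\psi^2$ from the bound.

Now let $\psi$ approach $\psi_0$ as in (14). The integral of $t^{-1}\psi^2$ converges by Hardy's inequality, $\int t^{-2}\psi^2\le4\int(\psi')^2$. Writing $E_0$ for expectation under the density $\psi_0^2$, we obtain
$$\limsup_n\ \sup_{\hat F}\inf_{F\in\mathcal C}\rho\le\pi-\frac1{4\kappa}\Big(E_0t^2-\frac{\sigma^3}2E_0t^{-1}-\frac{E_0t^3}\kappa\Big).\tag{15}$$

Because $\psi_0$ is an eigenfunction, the integral in (13) is stationary under norm-preserving dilations of $\psi_0$. Thus $E_0t=2\sigma^3\int(\psi_0')^2$. The two terms of that integral sum to $3\pi/4$, so
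$$E_0t=\pi/2,\qquad \sigma^3\int(\psi_0')^2=\pi/4.$$
It follows that $E_0t^2\ge\pi^2/4>2$. Hardy's inequality and $\sigma<1.01$ give
$$\tfrac12\sigma^3E_0t^{-1}\le(\pi\sigma^3/4)^{1/2}<1.$$
For large $\kappa$ the right side of (15) is therefore strictly less than $\pi$. This completes the proof of Theorem 4. $\square$
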